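\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Hedging Many Assets Under Non-Convex Costs:\\ A Case for One-Period Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the hedging of many correlated assets when each asset carries its own non-convex fee. Gradient training can stall in this setting, and tree search does not scale. For the criterion of variance plus expected fees, we show that search over time can be replaced, at a small loss, by one-period problems solved on a dyadic calendar. For arbitrary concave fees and a fixed covariance, the resulting hedge is within a factor $O(\log n)$ of the hindsight optimum on every market path with $n$ dates. For flat fees in a Brownian market we obtain a formula for the optimal long-run loss in terms of best-subset regression. The formula is accurate up to a factor $O(\sqrt{\log(2/\rho)})$, where $\rho$ is the smallest eigenvalue of the correlation matrix, and this factor is sharp. It extends to It\^o markets with small fees. Neither factor depends on the number of assets $m$. As a consequence, a book never costs more than $O(\log m)$ times the sum of its stand-alone hedging costs. In a one-factor market the optimal loss has exact order $m\log m$, whereas rebalancing all assets on common dates loses at least order $m^{3/2}$.
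\end{abstract}
\maketitle

\section{Introduction}

Ticket fees, capped commissions and volume discounts make hedging a non-convex problem. Maggiolo, Nuti, \v{S}trupl and Szehr~\cite{MNSS} showed that such costs can trap \emph{deep hedging} (DH)~\cite{BGTW} in local optima, and that AlphaZero avoids these optima in experiments with one asset. They also noted that AlphaZero is difficult to scale to many assets. This leaves the case of large books open. It is unclear how much lookahead they require, what a good hedge looks like, and what it costs.

The existing theory covers cases in which one need not choose \emph{which} of several correlated assets to trade. These are a single asset~\cite{Korn,Fukasawa}, uncorrelated assets~\cite{Liu}, and one fee for rebalancing the entire portfolio~\cite{AW,AMS,GL}. Common rebalancing dates under proportional costs are optimized in~\cite{ELM}. Cai, Rosenbaum and Tankov~\cite{CRT} bound general small-cost problems by the long-run control of a Brownian motion. For correlated assets with separate fees, we know of no earlier determination of the order of that control problem as the dimension grows, even for one market factor.

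We show that the dynamic problem is nearly equivalent to a static one. The frictionless hedge is split into pieces of dyadic durations, and each piece is replicated by solving a one-period problem. No future market state is simulated and nothing is trained. We call this \emph{dyadic hedging} and compare it with a clairvoyant investor, who is at least as strong as any planner. The results are as follows.
\emph{1.}~For all concave fees, including the capped fees of~\cite{MNSS}, dyadic hedging loses a factor $O(\log n)$ on every path. No online rule can improve this by more than order $\log\log n$ (Thm.~\ref{thm:game}).
\emph{2.}~For flat fees in Brownian markets the horizon drops out, and an integral of one-period values gives the order of the optimal loss (Thm.~\ref{thm:main}, our main result). The same holds for small fees in It\^o markets (Thm.~\ref{thm:ito}).
\emph{3.}~If the correlation matrix has smallest eigenvalue bounded away from zero, convex programs suffice for a constant factor (Cor.~\ref{cor:convex}).
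\emph{4.}~The worst-case price of correlation is of order $\log m$ (Thm.~\ref{thm:book}).

Several ingredients come from other fields. Dyadic calendars appear in inventory theory~\cite{Roundy} and in private counting~\cite{DNPR}. Lem.~\ref{le:round} is Maurey's sampling argument~\cite{Pisier}, and its penalty is the one of~\cite{SBA}. The convex program in Cor.~\ref{cor:convex} is the perspective relaxation, see~\cite{DCL}. Lem.~\ref{le:haar} is a truncated form of the Bernstein inequalities of nonlinear approximation~\cite{DeVore}. Our main step is to use Haar coefficients to convert an arbitrary dynamic strategy into one-period solutions at all time scales simultaneously.

The scope is limited in three ways. (1)~We minimize variance plus expected fees, and do not treat general utilities. (2)~The guarantees hold up to absolute constants, which we have not optimized. (3)~The formula for the optimal loss is proved for flat fees only.

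\section{Replication strategies}
\subsection{Portfolios and fees}
Let the prices $X_t\in\R^m$ form a martingale with $d\langle X\rangle_t=\Sigma_t\,dt$, and let $\theta_t$ be the variance-optimal frictionless hedge of a square-integrable claim maturing at $H$. Write $|x|_\Sigma^2=x^\top\Sigma x$. Holding $\delta_t$ in place of $\theta_t$ adds $\E\int_0^H|\delta_t-\theta_t|^2_{\Sigma_t}dt$ to the variance of the hedging error. We absorb risk aversion into $\Sigma_t$ and consider the loss
\begin{equation}\label{eq:loss}
J_H(\delta)=\int_0^H|\delta_t-\theta_t|_{\Sigma_t}^2\,dt+\sum_{0<t<H}c(\Delta\delta_t),\qquad c(y)=\sum_{i=1}^m c_i(|y_i|).
\end{equation}
Strategies are right-continuous step processes with finitely many jumps on bounded intervals. Unless stated otherwise they are adapted, may be randomized, and start at $\delta_0=\theta_0$.

Each $c_i$ is concave and non-decreasing with $c_i(0)=0$, and may jump at zero. Hence
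\begin{equation}\label{eq:subadd}
c(y+y')\le c(y)+c(y'),\qquad c(ay)\le c(y)\quad\text{for }|a|\le1.
\end{equation}
Fees are \emph{flat} if $c(y)=\sum_i\kappa_i\one\{y_i\neq0\}$ with all $\kappa_i>0$. The matrix $\Sigma_t=\Sigma$ is constant and positive definite, except in Thm.~\ref{thm:ito}.

The \emph{one-period problem} with exposure $g\in\R^m$ and weight $w>0$ is
\begin{equation}\label{eq:static}
\min_{y\in\R^m}\ w|g-y|_\Sigma^2+c(y).
\end{equation}
The minimum is attained, since the objective is coercive and lower semi-continuous. For flat fees this is best-subset regression.

\subsection{Dyadic hedging in the game with the market}\label{se:game}
At each date $k=1,\dots,n$ the market reveals an arbitrary $\theta_k$, and the investor then chooses $\delta_k$. All sequences vanish for $k\le0$. The loss is
\[
J(\delta)=\sum_{k=1}^n\big(|\delta_k-\theta_k|_\Sigma^2+c(\delta_k-\delta_{k-1})\big).
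\]
Put $L=\lfloor\log_2n\rfloor+1$. Let $M_{\ell,j}x$ be the mean of a sequence $x$ over the block $2^\ell(j-1)<k\le2^\ell j$, and set
\[
D_{\ell,j}x=M_{\ell,j}x-M_{\ell+1,\lfloor j/2\rfloor}x.
\]
Telescoping gives $\theta_k=\sum_{\ell=0}^{L-1}D_{\ell,\lfloor k/2^\ell\rfloor}\theta$. The vector $D_{\ell,j}\theta$ is known at date $2^\ell j$. At that date let $y_{\ell,j}$ solve~\eqref{eq:static} with $g=D_{\ell,j}\theta$ and $w=L2^\ell$. With $y_{\ell,0}=0$, the dyadic hedge is
\begin{equation}\label{eq:dyadic}
\delta_k=\sum_{\ell=0}^{L-1}y_{\ell,\lfloor k/2^\ell\rfloor}.
\end{equation}

\subsection{Dyadic hedging in a Brownian market}\label{se:brown}
Now let $\theta=W$ be a Brownian motion with covariance $\Gamma$, possibly singular. This describes a book with constant gammas in the Bachelier model. We study
\[
J^*=\inf_\delta\ \limsup_{H\to\infty}H^{-1}\E J_H(\delta).
\]
Here a simpler calendar suffices. Draw $u$ uniformly from $[0,1]$ and use the durations $T=2^{u+\ell}$, $\ell\in\mathbb Z$. For each $T$ and each integer $j\ge0$, solve~\eqref{eq:static} with
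\[
g=W_{(2j+1)T}-W_{2jT},\qquad w=T/2,
\]
and hold the solution during $[(2j+1)T,(2j+2)T)$. The hedge $\delta_t$ is the sum of the positions held at time $t$.

\section{On the Optimality of One-Period Search}
\subsection{Background and Setting}
Throughout, $C$ denotes an absolute constant that may change from line to line, and $Z$ is a standard normal variable. Let $\rho\in(0,1]$ and $\lambda\in[1,m]$ be the smallest and largest eigenvalues of the correlation matrix of $\Sigma$. For flat fees and $G\sim N(0,\Gamma)$ define
\begin{equation}\label{eq:Phi}
\varphi_\kappa(g)=\min_y\Big\{|g-y|_\Sigma^2+\sum_i\kappa_i\one\{y_i\ne0\}\Big\},\qquad
\Phi=\Phi_\kappa=\int_0^\infty\E\varphi_\kappa(tG)\,\frac{dt}{t^2}.
\end{equation}
The map $t\mapsto\varphi_\kappa(tg)$ is non-decreasing on $[0,\infty)$. With $K=\sum_i\kappa_i$ and $\kappa_0=\min_i\kappa_i$ we have
\begin{equation}\label{eq:basic}
\min\{|g|_\Sigma^2,\kappa_0\}\le\varphi_\kappa(g)\le\min\{|g|_\Sigma^2,K\},\qquad \Phi_{a\kappa}=\sqrt a\,\Phi_\kappa\quad(a>0).
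\end{equation}
The identity follows from $\varphi_{a\kappa}(g)=a\varphi_\kappa(g/\sqrt a)$. Flat fees do not depend on the units of the assets, so in proofs we may take $\Sigma_{ii}=1$.

For equal fees $\kappa_i=\kappa$ the integral has a closed form. Let $e_k$ be the least value of $|G-y|_\Sigma^2$ over portfolios $y$ of at most $k$ assets. Let $r_1\ge\dots\ge r_m\ge0$ be the decrements of the greatest convex minorant of $e_0,\dots,e_m$. Then $\varphi_\kappa(tG)=\sum_k\min\{t^2r_k,\kappa\}$, and therefore
\[
\Phi=2\sqrt\kappa\ \E\sum_{k=1}^m\sqrt{r_k}.
\]

\subsection{Concave Fees and Arbitrary Market Paths}
The first theorem needs no model for the frictionless hedge.

\begin{theorem}\label{thm:game}
For every $m$, $\Sigma$, concave fee schedule and path $\theta$, the hedge~\eqref{eq:dyadic} satisfies
\[
J(\delta)\le C\log(2n)\,\inf_\eta J(\eta),
\]
where $\eta$ ranges over all sequences of holdings. Conversely, every online strategy, even a randomized one, has worst-case ratio $\Omega(\log n/\log\log n)$ for one asset with a flat fee.
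\end{theorem}

If the covariance varies between $a\Sigma$ and $b\Sigma$, the bound holds with an extra factor $b/a$: run the hedge for $a\Sigma$ and compare losses. The proof uses the following lemma. All lemmas are proved in App.~\ref{app:lemmas}.

\begin{lemma}[Square function]\label{le:bessel}
Every finitely supported sequence $x$ satisfies
\[
\sum_{\ell\ge0}\sum_{j\in\mathbb Z}2^\ell|D_{\ell,j}x|_\Sigma^2\le105\sum_k|x_k|_\Sigma^2.
\]
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{thm:game}]
Let $V$ be the sum of the values of all one-period problems that were solved. By Cauchy--Schwarz, $|\delta_k-\theta_k|_\Sigma^2$ is at most $L$ times the sum of the squared residuals in use at date $k$. A residual of level $\ell$ is in use on at most $2^\ell$ dates. Each $y_{\ell,j}$ is bought once and sold at most once. By~\eqref{eq:subadd} it follows that $J(\delta)\le2V$.

Fix $\eta$, and let $x=\theta-\eta$ on $\{1,\dots,n\}$ and $x=0$ elsewhere. Testing each one-period problem with $y=D_{\ell,j}\eta$ gives
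\[
V\le\sum_{\ell<L}\ \sum_{1\le j\le n/2^\ell}\big(L2^\ell|D_{\ell,j}x|_\Sigma^2+c(D_{\ell,j}\eta)\big).
\]
The vector $D_{\ell,j}\eta$ is a difference of two averages of $\eta$ within the window $2^\ell(j-3)<k\le2^\ell j$. It is thus a combination of the trades $\eta_k-\eta_{k-1}$ in that window, with coefficients in $[-1,1]$. Each date lies in at most three windows per level. Lem.~\ref{le:bessel} and~\eqref{eq:subadd} now give $V\le105LJ(\eta)$. The converse is proved in App.~\ref{app:online}.
\end{proof}

\subsection{The Optimal Loss under Flat Fees}
Define
\[
\Lambda_1=\log_2(2/\rho),\qquad\Lambda_2=\log_2(2K/\kappa_0),\qquad\Lambda=\min\{\Lambda_1,\Lambda_2\}\ge1.
\]

\begin{theorem}[Dynamic hedging and best-subset regression]\label{thm:main}
In the market of Sec.~\ref{se:brown}, for every $m$, $\Sigma$, $\Gamma$ and all flat fees,
\[
\frac{\Phi}{C\sqrt\Lambda}\ \le\ J^*\ \le\ \frac{\Phi}{\sqrt2\,\ln2}\ \le\ 1.03\,\Phi.
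\]
Dyadic hedging achieves the upper bound. The lower bound also holds for strategies that know the whole path of $W$ in advance. The order $\sqrt\Lambda$ cannot be improved.
\end{theorem}

Thus no planner beats dyadic hedging by more than a factor $C\sqrt\Lambda$. This is a constant when every asset has a fixed share of idiosyncratic variance, however strong the common factors are. For equal fees it is at most $C\sqrt{\log(2m)}$, whatever the covariance. By~\eqref{eq:basic}, commissions with a floor $\kappa_i$ and a cap $a\kappa_i$ are covered with an extra factor $\sqrt a$.

Two lemmas enter the proof. For $b>0$ put
\[
q_b(y)=b-(\sqrt b-|y|)_+^2\le\min\{b,\,2\sqrt b\,|y|\}.
\]
This function vanishes at zero and is concave and non-decreasing in $|y|$, so it is subadditive.

\begin{lemma}[Rounding]\label{le:round}
Let $\Sigma_{ii}=1$ and $g,y\in\R^m$. Define independent $Y_i$ as follows. If $|y_i|\ge\sqrt{\kappa_i}$ then $Y_i=y_i$. Otherwise $Y_i=\operatorname{sign}(y_i)\sqrt{\kappa_i}$ with probability $|y_i|/\sqrt{\kappa_i}$, and $Y_i=0$ with the remaining probability. Then
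\[
\varphi_\kappa(g)\le\E\big[|g-Y|_\Sigma^2+c(Y)\big]=|g-y|_\Sigma^2+\sum_iq_{\kappa_i}(y_i).
\]
\end{lemma}

Let $I$ range over the dyadic subintervals of $[0,H]$. Let $h_I$ be the Haar function of $I$, normalized in $L^2$, and write $f_I=\int fh_I$ and $\|f\|^2=\int_0^Hf^2$.

\begin{lemma}[Haar coefficients of step functions]\label{le:haar}
If $f:[0,H]\to\R$ is a step function with $P$ pieces and $b>0$, then
\[
\sum_Iq_{b/\Lambda_1}(f_I)\le18\,\big(bP+\rho\|f\|^2\big).
\]
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Take $\Sigma_{ii}=1$ and put $s^2=\E|G|_\Sigma^2$. We may assume $s>0$.

\emph{(i) Upper bound.} Condition on $u$. By the binary expansion of $2^{-u}t$, the increments whose solutions are held at time $t$ belong to disjoint intervals and sum to $W_t$. Break ties in~\eqref{eq:static} by a fixed order of supports, so that the solution $y$ is an odd function of $g$. The residuals $g-y$ in use at time $t$ are then independent and centred. Their second moments are summable, since $|g-y|_\Sigma\le|g|_\Sigma$, and add up to $\E|W_t-\delta_t|_\Sigma^2$.

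Each position of duration $T$ therefore contributes at most
\[
\E\big[T|g-y|_\Sigma^2+2c(y)\big]=\E\varphi_{2\kappa}(TG)
\]
to the expected loss. At most $H/(2T)+1/2$ such positions are opened before $H$, and none if $T>H$. By~\eqref{eq:basic} the resulting sum is finite, so $\delta$ has finitely many jumps on bounded intervals. Averaging over $u$ turns the sum over $T$ into an integral against $dT/(T\ln2)$. Hence
\begin{equation}\label{eq:upper}
\E J_H(\delta)\le\frac{H\,\Phi_{2\kappa}}{2\ln2}+O(\log H)=\frac{H\,\Phi}{\sqrt2\,\ln2}+O(\log H)
\end{equation}
as $H\to\infty$, uniformly for bounded $s$ and $K$.

\emph{(ii) From strategies to one-period problems.} Let $v_H=H^{-1}\E\inf_\delta J_H(\delta)$, where the infimum is taken path by path and the initial position is free. We prove
\begin{equation}\label{eq:lower}
\liminf_{H\to\infty}v_H\ge\Phi/(C\sqrt\Lambda).
\end{equation}
The infimum may be restricted to a countable family of step functions. It therefore suffices to bound the expected loss of a measurable, possibly anticipating $\delta$. Write $x=W-\delta$ and $R=\int_0^H|x|_\Sigma^2$. Let $N_i$ count the jumps of $\delta^i$ in $(0,H)$, and let $F=\sum_i\kappa_iN_i$. Then $J_H=R+F$, and Bessel's inequality gives
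\begin{equation}\label{eq:bessel}
\sum_I|W_I-\delta_I|_\Sigma^2\le R.
\end{equation}
The coefficient $W_I$ has the law of $tG$ with $t=|I|/\sqrt{12}$, and there are $H/|I|$ intervals of each length. Let $\mathcal T$ be a set of dyadic lengths, and let $U$ be the union of the corresponding intervals $(t/2,t]$. Monotonicity of $\varphi$ gives, for any fee vector $\kappa'$,
\begin{equation}\label{eq:levels}
\frac1H\,\E\sum_{|I|\in\mathcal T}\varphi_{\kappa'}(W_I)\ge\frac1{\sqrt{12}}\int_U\E\varphi_{\kappa'}(tG)\,\frac{dt}{t^2}.
\end{equation}
We bound the left side in two ways, each time using $\delta_I$ to replicate $W_I$.

\emph{(iii) The bound with $\Lambda_1$.} We claim that for large $H$ and every asset $i$,
\begin{equation}\label{eq:asset}
\E\sum_Iq_{\kappa_i/\Lambda_1}(\delta^i_I)\le CA_i+18\kappa_i,\qquad A_i=\E\big[\kappa_iN_i+\rho\|x^i\|^2\big].
\end{equation}
If $\Gamma_{ii}=0$, then $\delta^i=-x^i$ and this is Lem.~\ref{le:haar}. Otherwise choose a dyadic length $\tau$ with $\kappa_i\le\rho\Gamma_{ii}\tau^2<4\kappa_i$. On a dyadic interval $I$ of length $\tau$, either $\delta^i$ jumps in the interior, or $\delta^i_I=0$ and $\int_I(x^i)^2\ge(W^i_I)^2$. Therefore
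\begin{equation}\label{eq:single}
A_i\ge\frac{\kappa_iH}{\tau}\,\E\min\{1,Z^2/12\}.
\end{equation}
Now let $f_t=\delta^i_t-W^i_{\tau\lfloor t/\tau\rfloor}$. This step function has at most $N_i+H/\tau$ pieces, and $f_I=\delta^i_I$ whenever $|I|\le\tau$. Moreover
\[
\rho\,\E\|f\|^2\le2\rho\,\E\|x^i\|^2+\rho\Gamma_{ii}\tau H\le2\rho\,\E\|x^i\|^2+4\kappa_iH/\tau.
\]
Fewer than $H/\tau$ dyadic intervals are longer than $\tau$, and each contributes at most $\kappa_i$. By Lem.~\ref{le:haar}, the left side of~\eqref{eq:asset} is at most $36A_i+91\kappa_iH/\tau$. With~\eqref{eq:single} this proves the claim.

Since $\Sigma\succeq\rho\,\mathrm{Id}$, we have $\sum_iA_i\le\E J_H$. Apply Lem.~\ref{le:round} with fees $\kappa/\Lambda_1$, $g=W_I$ and $y=\delta_I$. Summing over $I$ and using~\eqref{eq:bessel} and~\eqref{eq:asset} gives
\[
\E\sum_I\varphi_{\kappa/\Lambda_1}(W_I)\le C\,\E J_H+18K.
\]
Use~\eqref{eq:levels} with all dyadic lengths, so that $U=(0,H/\sqrt{12}]$. As $H\to\infty$ we obtain $C\liminf v_H\ge\Phi_{\kappa/\Lambda_1}=\Phi/\sqrt{\Lambda_1}$.

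\emph{(iv) The bound with $\Lambda_2$.} From $\E|G|_\Sigma^4\le3s^4$ and H\"older's inequality we get $\E|G|_\Sigma\ge s/\sqrt3$. Thus~\eqref{eq:basic} gives $\Phi\ge2\sqrt{\kappa_0}\,\E|G|_\Sigma\ge s\sqrt{\kappa_0}$. It also shows that each of the ranges $t<\sqrt{\kappa_0}/(4s)$ and $t>4K/(s\sqrt{\kappa_0})$ contributes at most $s\sqrt{\kappa_0}/4$ to $\Phi$. So at least half of $\Phi$ comes from an interval whose endpoints have ratio $16K/\kappa_0$.

The same is true for the fees $\kappa'=\kappa/\Lambda_2$. For large $H$, that interval is contained in $U$ for a set $\mathcal T$ of at most $\Lambda_2+5\le6\Lambda_2$ lengths. Now $\delta^i_I\ne0$ requires a jump of $\delta^i$ in the interior of $I$, and each jump is interior to at most one interval of each length. Hence
\[
\sum_{|I|\in\mathcal T}\varphi_{\kappa'}(W_I)\le R+6F.
\]
By~\eqref{eq:levels}, $C\liminf v_H\ge\Phi/\sqrt{\Lambda_2}$. This completes the proof of~\eqref{eq:lower}. Sharpness is proved in App.~\ref{app:sharp}.
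\end{proof}

For small fees the Brownian market is the local model of a general one, as in~\cite{CRT}. This yields the following result, which requires no Markov property. Its proof is in App.~\ref{app:ito}.

\begin{theorem}\label{thm:ito}
On a fixed interval $[0,H]$ let $d\theta_t=b_t\,dt+\sigma_t\,dB_t$, with $B$ a Brownian motion. Assume that $b$, $\sigma$, $\Sigma$ and $\Sigma^{-1}$ are bounded progressive processes, and that $\sigma$ and $\Sigma$ are continuous. Let $\Phi_t,\Lambda_t$ be computed from $(\Sigma_t,\sigma_t\sigma_t^\top,\kappa)$. The optimal expected loss $J^*_\varepsilon$ under the flat fees $\varepsilon\kappa_i$ satisfies
\[
\frac1C\,\E\int_0^H\frac{\Phi_t}{\sqrt{\Lambda_t}}\,dt\le\liminf_{\varepsilon\downarrow0}\frac{J^*_\varepsilon}{\sqrt\varepsilon}\le\limsup_{\varepsilon\downarrow0}\frac{J^*_\varepsilon}{\sqrt\varepsilon}\le1.03\,\E\int_0^H\Phi_t\,dt.
\]
\end{theorem}

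\subsection{From One-Period Search to Convex Optimization}
Best-subset regression is NP-hard~\cite{Natarajan}; see~\cite{LMW} for the role of conditioning. When $\rho$ is bounded below, the search can be avoided at the price of a constant factor.

\begin{corollary}\label{cor:convex}
For flat fees, each one-period problem can be replaced by a convex program in $m$ variables followed by rounding. The upper bounds of Thms.~\ref{thm:game} and~\ref{thm:main} then hold in expectation with an extra factor $\rho^{-1/2}$.
\end{corollary}

\begin{proof}
Rescale so that $w=1$ and $\Sigma_{ii}=1$. Consider
\[
y\mapsto|g-y|_\Sigma^2+\sum_iq_{\kappa_i}(\sqrt\rho\,y_i).
\]
This function is convex, because both $|g-y|_\Sigma^2-\rho|y|^2$ and $q_{\kappa_i}(\sqrt\rho\,y_i)+\rho y_i^2$ are convex. Its minimum is at most $\varphi_\kappa(g)$. Round its minimizer of least norm by Lem.~\ref{le:round}. Concavity gives $q_b(y)\le\rho^{-1/2}q_b(\sqrt\rho\,y)$, so the expected one-period cost is at most $\rho^{-1/2}\varphi_\kappa(g)$. The minimizer is odd in $g$, and the rounding is unbiased and independent across problems. Both upper-bound proofs therefore apply unchanged.
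\end{proof}

The Brownian calendar can also be truncated. Using $y=0$ for all $T<T_0$ adds at most $T_0s^2$ to the upper bound on the loss rate. For $T_0=a\sqrt{\kappa_0}/s$ this is at most $a\Phi$, and $O(1/T_0)$ programs are solved per unit of time.

\section{Findings for Large Books}
Hedged in isolation, asset $i$ has optimal loss $\sqrt{2/3}\,w_i$, where $w_i=\sqrt{\kappa_i\Sigma_{ii}\Gamma_{ii}}$, see~\cite{AMS,CRT}. Correlated hedging errors reinforce each other, so the loss of a book can exceed the sum of these values. The next theorem determines the worst case.

\begin{theorem}[The price of correlation]\label{thm:book}
Consider the Brownian market with flat fees.
\begin{enumerate}
\item For all $\Sigma$ and $\Gamma$,
\[
J^*\le2.1\,(1+\ln\lambda)\sum_iw_i\le2.1\,(1+\ln m)\sum_iw_i.
\]
\item Fix $r\in(0,1)$, and let $\Sigma=\Gamma=(1-r)\,\mathrm{Id}+r\one\one^\top$ and $\kappa_i=1$. Then $J^*=\Theta(m\log m)$, with constants depending only on $r$.
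\item In the market of (2), every strategy that trades all $m$ assets whenever it trades has long-run loss at least $r\,m^{3/2}/C$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1.} Take $\Sigma_{ii}=1$. Assets with $\Gamma_{ii}=0$ contribute nothing below. For the others put $\tau_i=\sqrt{\kappa_i/\Gamma_{ii}}$. Apply Lem.~\ref{le:round} to $g=tG$, with $y_i=g_i$ if $t\ge\tau_i/\lambda$ and $y_i=0$ otherwise. Since $|g-y|_\Sigma^2\le\lambda|g-y|^2$,
\[
\Phi\le\sum_i\Big(\int_0^{\tau_i/\lambda}\lambda\Gamma_{ii}\,dt+\int_{\tau_i/\lambda}^{\tau_i}\frac{2w_i}{t}\,dt+\int_{\tau_i}^\infty\frac{\kappa_i}{t^2}\,dt\Big)=2(1+\ln\lambda)\sum_iw_i.
\]
Now apply Thm.~\ref{thm:main}.

\emph{2.} The upper bound is part 1. For the lower bound, consider the event that $|\one^\top G|\ge\sqrt r\,m$ and $|G|^2\le10m$. Its probability is at least $\mathbb P(|Z|\ge1)-1/10\ge1/5$. Let $y$ have support $S$ of size $k\le rm/40$, and put $x=tG-y$. On this event
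\[
\Big|\sum_{i\notin S}G_i\Big|\ge\sqrt r\,m-\sqrt{10km}\ge\sqrt r\,m/2.
\]
On the other hand, Cauchy--Schwarz gives
\[
t^2\Big(\sum_{i\notin S}G_i\Big)^2=\Big(\one^\top x-\sum_{i\in S}x_i\Big)^2\le\Big(\frac1r+\frac k{1-r}\Big)|x|_\Sigma^2\le\frac{k+1}{r(1-r)}\,|x|_\Sigma^2.
\]
With $a=r\sqrt{1-r}/2$, the one-period cost of $y$ is thus at least $(atm)^2/(k+1)+k\ge2atm-1$. Larger supports cost at least $rm/40$. On the event we therefore have $\varphi_\kappa(tG)\ge atm$ for $1/(am)\le t\le r/(40a)$. It follows that $\Phi\ge\frac15am\ln(rm/40)$. Since $\rho\ge1-r$, Thm.~\ref{thm:main} gives the claim.

\emph{3.} The scalar process $\one^\top\delta$ tracks $\one^\top W$, whose variance rate is at least $rm^2$. Its squared error is charged with weight at least $r$, and each of its trades costs $m$. Apply Thm.~\ref{thm:main} to this one-asset problem.
\end{proof}

The proof of part 1 also describes a hedge of optimal order in the one-factor market. For each dyadic duration $T$ between $1/m$ and $1$, it offsets the latest move with oversized positions in about $mT$ randomly chosen assets. The resulting errors are independent across assets given the market, so they diversify. Each of the roughly $\log_2m$ durations costs order $m$ per unit of time.

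Part 3 bears on DH. The derivative of a flat fee vanishes wherever it exists, so a pathwise gradient does not see the fee saved by omitting a trade. As long as a policy trades all assets on common dates, no choice of dates or sizes removes a gap of order $\sqrt m/\log m$.

\section{Conclusions}
For variance plus concave fees, the difficulty of hedging many assets lies mainly in choosing the instruments for a single trade. Once that choice can be made, a dyadic calendar is within a logarithmic factor of a clairvoyant investor on every path. For flat fees in Brownian markets the factor is $O(\sqrt\Lambda)$, and one-period values give the optimal loss to the same accuracy. Determining the leading constant in the $m\log m$ law, and extending the results to general utilities, remain open.

\appendix
\section{Details on the Proofs}
\subsection{Proofs of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lem.~\ref{le:bessel}]
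In this proof $\|x\|^2=\sum_k|x_k|_\Sigma^2$. Fix $\ell$ and put $\nabla_j=M_{\ell,j}-M_{\ell,j-1}$. Then $D_{\ell,j}=\nabla_j/2$ for even $j$, and $D_{\ell,j}=\nabla_j+\nabla_{j-1}/2$ for odd $j$. If $f$ is constant on the blocks of level $p\ge\ell$, then $\sum_j|\nabla_jf|_\Sigma^2\le4\cdot2^{-p}\|f\|^2$. Hence
\[
\Big(\sum_j2^\ell|D_{\ell,j}f|_\Sigma^2\Big)^{1/2}\le3\cdot2^{(\ell-p)/2}\|f\|.
\]
Let $P_p$ average over the blocks of level $p$, and let $f_p=(P_p-P_{p+1})x$. The $f_p$ are orthogonal, $P_\ell x=\sum_{p\ge\ell}f_p$, and $D_{\ell,j}x=D_{\ell,j}P_\ell x$. By Young's convolution inequality, the sum in the lemma is at most
\[
\sum_{\ell\ge0}\Big(3\sum_{p\ge\ell}2^{(\ell-p)/2}\|f_p\|\Big)^2\le\frac9{(1-2^{-1/2})^2}\,\|x\|^2\le105\,\|x\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lem.~\ref{le:round}]
The $Y_i$ are independent with means $y_i$, so $\E|g-Y|_\Sigma^2=|g-y|_\Sigma^2+\sum_i\operatorname{Var}Y_i$. If $|y_i|<\sqrt{\kappa_i}$, the variance is $\sqrt{\kappa_i}|y_i|-y_i^2$ and the expected fee is $\sqrt{\kappa_i}|y_i|$. Otherwise they are $0$ and $\kappa_i$. In both cases their sum is $q_{\kappa_i}(y_i)$.
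\end{proof}

\begin{proof}[Proof of Lem.~\ref{le:haar}]
By subadditivity it suffices to treat one piece $f=z\one_Q$, where $Q$ is an interval, and to prove the bound with $P=1$. Put $\beta=b/\Lambda_1$. The coefficient $f_I$ vanishes unless an endpoint of $Q$ is interior to $I$. There are at most two such $I$ of each length, and
\[
|f_I|\le\frac{|z|\min\{|I|,|Q|\}}{\sqrt{|I|}}=\|f\|\min\Big\{\frac{|I|}{|Q|},\frac{|Q|}{|I|}\Big\}^{1/2}.
\]
Sum separately over the lengths above and below $|Q|$, and split the resulting series at $k=\lceil\log_2(1/\rho)\rceil\le\Lambda_1$. This gives
\[
\sum_Iq_\beta(f_I)\le4\sum_{k\ge0}\min\big\{\beta,\,2\sqrt\beta\,\|f\|\,2^{-k/2}\big\}\le4\Lambda_1\beta+28\sqrt{\beta\rho}\,\|f\|.
\]
The right side is at most $4b+14\beta+14\rho\|f\|^2\le18(b+\rho\|f\|^2)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:ito}}\label{app:ito}
Fix a large $M$ and divide $[0,H]$ into windows $[s,s+h)$ of length $h=M\sqrt\varepsilon$. A final incomplete window changes the bounds below by $O(\varepsilon)$. On each window, freeze the risk matrix at $\Sigma_s$ and replace the target by $\tilde\theta_t=\theta_s+\sigma_s(B_t-B_s)$. Boundedness and continuity give
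\begin{equation}\label{eq:freeze}
\E\int_0^H|\theta_t-\tilde\theta_t|^2dt=o(h).
\end{equation}
Condition on the information at $s$, and divide time by $\varepsilon^{1/2}$ and positions by $\varepsilon^{1/4}$. The frozen loss on the window becomes $\varepsilon J_M$ for the Brownian market with data $(\Sigma_s,\sigma_s\sigma_s^\top,\kappa)$.

\emph{Upper bound.} Reset the position to $\theta_s$ at the start of each window, and run dyadic hedging for the frozen problem. By~\eqref{eq:upper}, the conditional expected frozen loss, including the reset, is at most $\varepsilon(1.03M\Phi_s+O(\log M))$. Each one-period residual has $\Sigma_s$-norm at most that of its increment. Summing over durations gives $\E|\delta_t-\tilde\theta_t|^4=O(h^2)$. By Cauchy--Schwarz, \eqref{eq:freeze} and the continuity of $\Sigma$, the true and frozen total expected losses differ by $o(h)$. The process $\Phi_t$ is bounded and continuous, by~\eqref{eq:basic} and dominated convergence. Summing over windows yields
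\[
\limsup_{\varepsilon\downarrow0}J^*_\varepsilon/\sqrt\varepsilon\le1.03\,\E\int_0^H\Phi_t\,dt+O(M^{-1}\log M).
\]
Let $M\to\infty$.

\emph{Lower bound.} Fix $a\in(0,1)$. Call a window good if $\Sigma_t\succeq(1-a)\Sigma_s$ throughout it. The probability of a bad window tends to zero, uniformly in $s$. On a good window every strategy satisfies
\begin{equation}\label{eq:perturb}
|\delta_t-\theta_t|^2_{\Sigma_t}\ge(1-a)^2|\delta_t-\tilde\theta_t|^2_{\Sigma_s}-a^{-1}|\theta_t-\tilde\theta_t|^2_{\Sigma_s}.
\end{equation}
Let $V_s$ be the pathwise infimum of the frozen loss on the window. Its conditional mean is $\varepsilon Mv_M(\Sigma_s,\sigma_s)$, with $v_M$ as in~\eqref{eq:lower}. Comparison with the constant position $\theta_s$ gives $\E V_s^2=O(\varepsilon^2)$, so the bad event contributes $o(\varepsilon)$ to $\E V_s$. The function $v_M$ is bounded on the relevant set. It is also continuous, by the inequality~\eqref{eq:perturb} applied to two nearby frozen problems. Summing over windows and using~\eqref{eq:freeze} gives
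\[
\liminf_{\varepsilon\downarrow0}J^*_\varepsilon/\sqrt\varepsilon\ge(1-a)^2\,\E\int_0^Hv_M(\Sigma_t,\sigma_t)\,dt.
\]
Let $a\to0$ and $M\to\infty$, and apply Fatou's lemma and~\eqref{eq:lower}.\qed

\section{Counterexamples and the Necessity of the Logarithmic Factors}
\subsection{The factor in Thm.~\ref{thm:game}}\label{app:online}
We adapt the construction of Fotakis~\cite{Fotakis} for online facility location. Take $m=\Sigma=\kappa=1$ and an integer $p\ge4$. Phase $j=1,\dots,p$ lasts $p^j$ dates. At its start the target moves by $\pm p^{-j/2}$, with an independent fair sign.

With probability at least $1/2$, the position carried into phase $j$ is at distance at least $p^{-j/2}$ from the new target. The investor then pays at least $1$ during the phase, in fees or in risk. The expected loss is thus at least $p/2$.

In hindsight, one trade to the final target leaves an error of at most $2p^{-(j+1)/2}$ in phase $j$. The total loss is at most $1+p\cdot4/p=5$. The construction uses at most $2p^p$ dates and can be padded with a constant target. Hence $p$ can be taken of order $\log n/\log\log n$.

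\subsection{The factor in Thm.~\ref{thm:main}}\label{app:sharp}
We build a market in which one ticket serves $L$ time scales at once. Take orthogonal vectors $a_{\ell,j}$ with $|a_{\ell,j}|^2=2^{-\ell}$, for $1\le\ell\le L$ and $0\le j<2^\ell$. Each $a_{\ell,j}$ is the exposure vector of a basic asset. For each $0\le k<2^L$ and $\xi\in\{\pm1\}^L$ there is also a basket with exposure $\sum_\ell\xi_\ell\,a_{\ell,\,k\bmod2^\ell}$. Thus $4^L\le m\le2\cdot4^L$.

Let $\Sigma$ be the Gram matrix of these exposures plus $m^{-2}\,\mathrm{Id}$, and let all fees be $1$. Then $\rho\ge1/(2m^2)$, so both $\Lambda_1$ and $\Lambda_2$ are at most $CL$. The targets in the basic assets are independent Brownian motions with variance rates $2^{-\ell}$. The targets in the baskets are zero.

\emph{The one-period value.} Let $2^\ell\le t\le2^{\ell+1}$. If no chosen asset is exposed to $a_{\ell,j}$, that direction contributes $t^24^{-\ell}Z_j^2\ge Z_j^2$ to the residual risk of $tG$, with $Z_j$ standard normal. Each asset is exposed to at most one direction of level $\ell$. Hence
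\[
\E\varphi_\kappa(tG)\ge2^\ell\,\E\min\{1,Z^2\}\ge2^{\ell-1}.
\]
Integrating over these $L$ ranges gives $\Phi\ge L/4$.

\emph{A dynamic strategy.} At multiples of $m$, reset $\delta=W$. At every other integer time $k$, buy one unit of the basket $(k\bmod2^L,\xi)$. Here $\xi_\ell$ is the sign of the unhedged coefficient of $a_{\ell,\,k\bmod2^\ell}$, with $\operatorname{sign}0=1$. The fee rate is at most $2$.

At each visit, an unhedged coefficient $Y$ is replaced by $Y-\operatorname{sign}Y$ or reset to zero. Between visits it receives a centred Gaussian increment of variance at most $1$, which multiplies $\E\cosh Y$ by at most $e^{1/2}$. Since $\cosh(|y|-1)\le e^{-1}\cosh y+e/2$, we have $\E\cosh Y\le C$ at all times. The Gram part of the risk rate is therefore at most $C\sum_\ell2^\ell2^{-\ell}=CL$. The remaining part is at most $m^{-2}(m^2+mL)\le2$.

By Brownian scaling, running this rule $\sqrt L$ times faster divides its risk rate by $\sqrt L$ and multiplies its fee rate by $\sqrt L$. Thus
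\[
J^*\le C\sqrt L\le C\,\Phi/\sqrt L\le C\,\Phi/\sqrt\Lambda.
\]
As $L$ is arbitrary, the factor $\sqrt\Lambda$ in Thm.~\ref{thm:main} cannot be replaced by any factor of smaller order.
\end{document}
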